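\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\el}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tvar}{\mathrm{TVaR}^{-}_{\alpha}}

\begin{document}

\title{Efficient Glide Paths of DC Pension Plans in a Black--Scholes Market: A Sharp Half-Kelly Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
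\maketitle

\begin{abstract}
This paper studies a defined-contribution pension plan whose portfolio weights follow a glide path, that is, a deterministic function of age. The market is of Black--Scholes type, with a compact convex menu of portfolios. Contributions follow an arbitrary deterministic schedule in units of a salary or price index, and terminal wealth is measured in the same units. We call a glide path efficient if no other glide path strictly dominates it in the first order.

We prove that an efficient glide path never raises its risk once it is less risky than the half-Kelly portfolio, which is the Merton portfolio with risk aversion $2$. From then on it holds Merton portfolios, and their risk aversion in excess of $2$ grows at least in proportion to the expected terminal value of past contributions. The optimal glide paths for strictly increasing utilities under tail VaR and portfolio insurance constraints therefore all have this form. Among paths that are never riskier than half-Kelly, each one is dominated by a path with nonincreasing risk, and each rising one is strictly dominated by a constant mix. Maximizers of tail VaR show that neither the constant $2$ nor the exponent in the growth rate can be improved.
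\end{abstract}

\section{Introduction}

In a defined-contribution (DC) pension plan, the retirement benefit depends on how the account is invested over several decades. Many members leave this decision to a target-date fund. The weights of such a fund follow a \emph{glide path}, which is fixed in advance as a function of age. Most glide paths reduce the equity weight as retirement approaches. Whether they should do so is a basic question of DC plan design.

The theory of pension investment has mainly dealt with strategies that react to wealth. Merton \cite{M71} and Bodie et al.\ \cite{BMS92} show that riskless future income raises the equity weight of an investor with power utility. Cairns et al.\ \cite{CBD06} develop this idea for DC plans, with salary as the unit of account. For general utilities, Gollier and Zeckhauser \cite{GZ02} show that even the sign of the horizon effect depends on the shape of risk tolerance.

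Our starting point is the work of Mi, Xu and Yang \cite{MXY23}. They find the optimal feedback strategy of a DC member who faces inflation risk, a tail Value at Risk (TVaR) constraint and a portfolio insurance (PI) constraint, and they examine its age profile in a simulated example. Their solution rests on a fact that holds for all increasing preferences: an optimal payoff is a decreasing function of the pricing kernel; see Dybvig \cite{D88} and He and Zhou \cite{HZ11}. A glide path cannot replicate general payoffs, so this fact gives no information about its shape.

For glide paths the evidence is conflicting. With a single initial payment, constant weights are known to be best. Forsyth and Vetzal \cite{FV19} treat the mean--variance case, and Levy and Levy \cite{LL21} discuss the cost of varying the weights over time. With regular contributions, Basu and Drew \cite{BD09}, Arnott et al.\ \cite{ASW13} and Estrada \cite{E14} use simulations and historical data to argue for constant or rising weights. Graf \cite{G17} finds that a constant mix can closely imitate a life-cycle fund. Forsyth et al.\ \cite{FLV17} compute a mean--variance optimal glide path and find a small gain over a constant mix. Christiansen and Steffensen \cite{CS13,CS18} analyze optimal deterministic strategies for particular criteria, and Mu\~noz et al.\ \cite{MSLC26} evaluate declining CVaR limits by simulation. To our knowledge, no earlier result gives the direction of the optimal glide path for general preferences when contributions are present.

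In this paper we prove such a result and find exactly where it stops. Consider first one stock with excess return $\mu$ and volatility $\sigma$, and deterministic contributions. Let $\lambda=\mu/\sigma^2$ be the Kelly fraction. Let $m(t)$ be the expected value at retirement of the contributions paid up to time $t$. Suppose that the equity weight $p(\cdot)$ is not strictly dominated in the first order by another glide path. If $p(s)$ is below both $\lambda/2$ and the cap on the weight, then, outside a null set of times,
\begin{equation}\label{intro}
\frac{\lambda}{p(t)}-2\ \geq\ \frac{m(t)}{m(s)}\Big(\frac{\lambda}{p(s)}-2\Big),\qquad t>s.
\end{equation}
So below half-Kelly the weight must fall as contributions arrive, until it reaches zero, and there is a minimum speed that does not depend on preferences. Theorem \ref{main} proves this for any number of assets, a compact convex menu of portfolios, and a salary or price index that may be unhedgeable.

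The result has three consequences. First, among paths that never exceed half-Kelly, rising paths are dominated by constant ones, and all paths are dominated by nonincreasing ones (Theorem \ref{ranking}). Second, the optimal glide paths under joint TVaR and PI constraints obey the same law, whether or not the utility is concave (Theorem \ref{optimal}). Third, combined with a counterexample above half-Kelly (Theorem \ref{sharp}), it gives an exact criterion for a stock and cash plan without borrowing or short sales. All efficient glide paths are nonincreasing, for all horizons and contribution schedules, if and only if $\lambda\geq2$.

The main step is Proposition \ref{age}. Along any glide path and for any smooth increasing utility, the member's effective risk aversion increases with age once it exceeds $2$. This comes from the shape of the density of accumulated savings, which we control through theorems of Ibragimov \cite{I56} and Ehrhard \cite{E83}. A separation argument then gives one change of the glide path that benefits all members at once.

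Throughout, dominance refers to comparisons among glide paths. Feedback strategies can do better, and we do not estimate the size of the gains. We also require contributions and terminal wealth to be measured against the same index.

Section \ref{sec:problem} describes the market and the plan. Section \ref{sec:reduction} reduces a glide path to its drift and variance and treats existence. Section \ref{sec:main} proves the main results. Section \ref{sec:sharp} shows that they are sharp, and Section \ref{sec:end} concludes.

\section{Problem formulation}\label{sec:problem}

Let $W$ be a standard $d$-dimensional Brownian motion. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\subsection{Financial market}

There are a cash account with rate $r_0$ and $n\leq d$ risky assets. Their excess returns form a vector $\mu\in\R^n$, and their $n\times d$ volatility matrix $\sigma$ has rank $n$. An index $Y$ follows
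\[
\frac{\dd Y(t)}{Y(t)}=\mu_Y\dd t+\sigma_Y^{\top}\dd W(t),\qquad Y(0)=1.
\]
It may be the member's salary or a price index, and it may be deterministic. All coefficients are constant. In \cite{MXY23}, $n=d=2$ and the risky assets are an inflation-linked bond and a stock. If $n<d$, the index need not be hedgeable.

\subsection{DC pension plan}

The member retires at time $T>0$. The \emph{contribution schedule} is a finite nonnegative measure $C$ on $[0,T)$ with $C([0,t])>0$ for all $t>0$. The amount paid in during $\dd t$ is $Y(t)C(\mathrm{d}t)$. An atom at $0$ represents initial wealth. The schedule of \cite{MXY23} is $C=x_0\delta_0+c\dd t$.

The plan offers a nonempty compact convex \emph{menu} $\K\subset\R^n$ of weights in the risky assets. A \emph{glide path} is a Borel function $p:[0,T]\to\K$. We identify paths that agree almost everywhere (a.e.). The account satisfies
\[
\dd X(t)=X(t)\big[(r_0+p(t)^{\top}\mu)\dd t+p(t)^{\top}\sigma\dd W(t)\big]+Y(t)C(\mathrm{d}t),\qquad X(0-)=0.
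\]
As in \cite{CBD06}, the outcome is $Z_p=X(T)/Y(T)$. For $\pi\in\K$, put
\[
b(\pi)=r_0-\mu_Y+\|\sigma_Y\|^2+\pi^{\top}(\mu-\sigma\sigma_Y),\qquad
v(\pi)=\|\sigma^{\top}\pi-\sigma_Y\|^2.
\]
These are the drift and the variance rate of the portfolio $\pi$ in units of $Y$. By the \emph{risk} of $\pi$ we mean $v(\pi)$. The function $b$ is affine and $v$ is strictly convex. It\^o's lemma gives
\begin{equation}\label{Zp}
Z_p=\int_{[0,T)}\exp\Big\{\int_s^T\big(b-\tfrac12v\big)(p(t))\dd t+\int_s^T(\sigma^{\top}p(t)-\sigma_Y)^{\top}\dd W(t)\Big\}C(\mathrm{d}s).
\end{equation}
The expected terminal value of the contributions paid up to time $t$ is
\[
m_p(t)=\int_{[0,t]}\exp\Big\{\int_s^Tb(p(t'))\dd t'\Big\}C(\mathrm{d}s).
\]

Fix $\alpha\in(0,1)$. For a random variable $Z$ with quantile function $F_Z^{-1}$, let $\tvar(Z)=\frac1\alpha\int_0^\alpha F_Z^{-1}(z)\dd z$. The glide path counterpart of the problem in \cite{MXY23} is
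\begin{equation}\label{problem}
\begin{split}
\sup_{p}\quad&\E[U(Z_p)]\\
\mathrm{s.t.}\quad&\tvar(Z_p)\geq\kappa,\\
&Z_p\geq\ell.
\end{split}
\end{equation}
Here $\kappa\in\R$ and $\ell\geq0$. The utility $U:[\ell,\infty)\to\R$ is continuous and strictly increasing, with at most polynomial growth. It may be S-shaped.

\begin{definition}
A glide path $q$ \emph{dominates} $p$ if $\PP(Z_q>x)\geq\PP(Z_p>x)$ for all $x$. It dominates \emph{strictly} if, in addition, the two laws differ, or equivalently $\E[Z_q]>\E[Z_p]$. A glide path is \emph{efficient} if no glide path strictly dominates it.
\end{definition}

\begin{remark}
A minimum guarantee equal to a constant multiple of $Y(T)$ can be absorbed into $U$, $\kappa$ and $\ell$. In \cite{MXY23} the guarantee has its own random index and the surplus is nominal. That specification is covered here when the salary and the guarantee are deterministic, but not in general.
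\end{remark}

\section{Reduction and existence}\label{sec:reduction}

\subsection{Reduction to drift and variance}

A \emph{profile} is a pair $(\beta,u)$ of bounded Borel functions on $[0,T]$ with $u\geq0$. Fix a one-dimensional Brownian motion $B$. To a profile we attach
\begin{equation}\label{profile}
\begin{gathered}
R(s)=\exp\Big\{\int_s^T\big(\beta-\tfrac12u\big)\dd t+B\Big(\int_s^Tu\dd t\Big)\Big\},\\
A(t)=\int_{[0,t]}R(s)\,C(\mathrm{d}s),\qquad Z=A(T),\qquad m(t)=\E[A(t)].
\end{gathered}
\end{equation}
We call $Z$ the outcome of the profile. The process $\log R$ is Gaussian with independent increments. The profile of a glide path $p$ is $(b\circ p,v\circ p)$. By \eqref{Zp}, its outcome has the law of $Z_p$, and $m=m_p$. Only laws matter below, so we use this version of $Z_p$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] Let $(\beta,u)$ and $(\beta',u)$ be profiles with $\beta'\geq\beta$. Then their outcomes satisfy $Z'\geq Z$, and $\E[Z']>\E[Z]$ unless $\beta'=\beta$ a.e.
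\item[(ii)] If uniformly bounded profiles $(\beta_N,u_N)$ converge to $(\beta,u)$ weakly in $L^2[0,T]$, then $A_N(t)\to A(t)$ a.s.\ and in $L^j$, for all $t\in[0,T]$ and $j<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $R'(s)=R(s)\exp\int_s^T(\beta'-\beta)\dd t$. Unless $\beta'=\beta$ a.e., the last factor exceeds $1$ on some interval $[0,t]$ with $t>0$, and $C([0,t])>0$.

(ii) The time integrals in \eqref{profile} converge pointwise in $s$ and are uniformly Lipschitz, so they converge uniformly. Hence $R_N\to R$ uniformly, a.s. For some constant $M$, all $R_N$ are bounded by $M\exp(\max_{[0,M]}|B|)$, which has moments of all orders.
\end{proof}

\subsection{A benchmark problem}

For $\gamma\in(0,\infty]$, define the \emph{Merton portfolio} $\pi_\gamma$ and its risk $v_\gamma$ by
\[
\pi_\gamma=\operatorname*{arg\,min}_{\pi\in\K}\Big\{v(\pi)-\frac2\gamma b(\pi)\Big\},\qquad v_\gamma=v(\pi_\gamma).
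\]
For finite $\gamma$ it maximizes $b-\frac\gamma2v$. It is the choice of a member with constant relative risk aversion $\gamma$ who makes no further contributions. We call $\pi_2$ the \emph{half-Kelly portfolio}. If $\sigma_Y=0$ and the menu does not bind, it is half of the growth-optimal portfolio.

\begin{lemma}\label{merton}
The map $\gamma\mapsto\pi_\gamma$ is well defined and continuous on $(0,\infty]$, and $v_\gamma$ is nonincreasing. If $\pi\in\K$, $\pi\neq\pi_\gamma$ and $v(\pi)\leq v_\gamma$, then $b(\pi)<b(\pi_\gamma)$. In particular, $v_\gamma=v_{\gamma'}$ implies $\pi_\gamma=\pi_{\gamma'}$.
\end{lemma}

\begin{proof}
Strict convexity gives uniqueness. Uniqueness and compactness give continuity. For $\gamma<\gamma'<\infty$, adding the optimality inequalities for $b-\frac\gamma2v$ and $b-\frac{\gamma'}2v$ yields $(\gamma'-\gamma)(v_\gamma-v_{\gamma'})\geq0$. The second claim follows from uniqueness, and it is vacuous for $\gamma=\infty$. Applying it in both directions gives the last claim.
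\end{proof}

\subsection{Existence of efficient glide paths}

The following condition is used only for existence.

\begin{assumption}\label{ass}
Some portfolio $\bar\pi\in\K$ maximizes both $b$ and $v$ over $\K$.
\end{assumption}

It holds, for example, if borrowing and short sales are excluded and one asset has both the largest drift and the largest variance in units of $Y$.

\begin{lemma}\label{compact}
Under Assumption \ref{ass}, every sequence of glide paths has a subsequence whose outcomes converge, a.s.\ and in every $L^j$, to a random variable $Z$ such that $Z\leq Z_q$ for some glide path $q$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the convex hull of the compact set $\{(b(\pi),v(\pi)):\pi\in\K\}$. Along a subsequence, the profiles converge weakly to a profile $(\beta,u)$ with values in $\mathcal H$. By Lemma \ref{basic}(ii), the outcomes converge to its outcome $Z$.

Let $(x,y)\in\mathcal H$. Write it as a convex combination of points $(b,v)(\pi^i)$, and let $\pi$ be the same combination of the $\pi^i$. Then $b(\pi)=x$ and $v(\pi)\leq y\leq v(\bar\pi)$. So the segment from $\pi$ to $\bar\pi$ contains a portfolio with $b\geq x$ and $v=y$. The lexicographically smallest portfolio in $\K$ with these two properties is a Borel function of $(x,y)$. Composing it with $(\beta,u)$ gives a glide path $q$ with $b\circ q\geq\beta$ and $v\circ q=u$. Now apply Lemma \ref{basic}(i).
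\end{proof}

\begin{proposition}\label{exist}
Under Assumption \ref{ass}, every glide path is dominated by an efficient one.
\end{proposition}

\begin{proof}
Dominance is preserved under convergence in law. By Lemma \ref{compact}, $\E[Z_q]$ therefore attains its maximum over the paths $q$ that dominate a given path. A maximizer is efficient.
\end{proof}

\section{Effective risk aversion and optimal solution}\label{sec:main}

Let $\U$ be the convex set of $C^2$ functions $U:\R\to\R$ such that $U'>0$ and $U,U',U''$ are bounded. It contains the functions $\Phi((\cdot-x)/\ep)$. Hence $Z'$ dominates $Z$ in the first order if and only if $\E[U(Z')]\geq\E[U(Z)]$ for all $U\in\U$.

\subsection{Effective risk aversion}

Given a profile and $U\in\U$, define for $t\in(0,T)$
\[
D(t)=\E[U'(Z)A(t)]>0,\qquad \Gamma(t)=-\frac{\E[U''(Z)A(t)^2]}{\E[U'(Z)A(t)]}.
\]
We call $\Gamma(t)$ the \emph{effective risk aversion} at time $t$.

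We shall use the following discretization twice. Let $s_N=\lfloor Ns/T\rfloor T/N$. Replace $C$ by its image under $s\mapsto s_N$, and replace $u$ by $u+1/N$. The new schedule consists of finitely many atoms, one of them at $0$, and
\[
A_N(t)=\int \mathbf 1_{\{s_N\leq t\}}R_N(s_N)\,C(\mathrm{d}s).
\]
For every $s$, the indicator converges to $\mathbf 1_{\{s\leq t\}}$. As in Lemma \ref{basic}(ii), $A_N(t)\to A(t)$ a.s.\ and in every $L^j$. Thus $\E[U(Z)]$, $m(t)$, $D(t)$ and $D(t)\Gamma(t)$ are limits of their discretized versions. These versions are bounded uniformly in $N$ and $t$, and over bounded sets of profiles.

The first lemma shows that $\Gamma(t)/2$ is the rate at which the member trades variance for drift at time $t$.

\begin{lemma}\label{derivative}
Let $(\beta+\ep\dot\beta,u+\ep\dot u)$, $\ep\in[0,1]$, be profiles, and let $U\in\U$. Then
\[
\frac{\mathrm{d}}{\mathrm{d}\ep}\E[U(Z^\ep)]=\int_0^TD^\ep(t)\Big(\dot\beta(t)-\frac12\Gamma^\ep(t)\dot u(t)\Big)\dd t.
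\]
\end{lemma}

\begin{proof}
First let $C=\sum_ic_i\delta_{t_i}$ be a finite sum. Then $U(Z^\ep)=F(y)$, where $F(y)=U(\sum_ic_ie^{y_i})$ and $y_i=\log R^\ep(t_i)$. The vector $y$ is Gaussian, and its mean and covariance are affine in $\ep$. The Gaussian interpolation formula gives
\[
\frac{\mathrm{d}}{\mathrm{d}\ep}\E[F(y)]=\sum_i\E[\partial_iF]\int_{t_i}^T\big(\dot\beta-\tfrac12\dot u\big)\dd t+\frac12\sum_{i,j}\E[\partial_{ij}F]\int_{t_i\vee t_j}^T\dot u\dd t.
\]
Here $\partial_iF=U'c_ie^{y_i}$ and $\partial_{ij}F=U''c_ic_je^{y_i+y_j}+\mathbf 1_{\{i=j\}}\partial_iF$. The terms containing both $U'$ and $\dot u$ cancel. What remains is
\[
\int_0^T\Big(\dot\beta(t)\,\E[U'(Z^\ep)A^\ep(t)]+\frac12\dot u(t)\,\E[U''(Z^\ep)A^\ep(t)^2]\Big)\dd t,
\]
as claimed. For general $C$, discretize, integrate the identity in $\ep$, and pass to the limit. The last display is continuous in $\ep$ by Lemma \ref{basic}(ii), so we may differentiate again.
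\end{proof}

The next lemma describes the density of accumulated savings. Part (b) uses Ibragimov's theorem \cite{I56}: the convolution of a unimodal density with a log-concave density is unimodal. Its use on a logarithmic scale also appears in \cite{CT98}. Part (c) uses a consequence of Ehrhard's inequality \cite{E83}: if $\xi$ is a convex function of a Gaussian vector, then $x\mapsto\Phi^{-1}(\PP(\xi\leq x))$ is concave. The comparison of median and mean in that part is due to Kwapie\'n \cite{K94}.

\begin{lemma}\label{shape}
Let $G_1,G_2,\dots$ be independent nondegenerate lognormal variables, and let $c_0,c_1,\dots>0$. Put $\xi_0=0$ and $\xi_{i+1}=(\xi_i+c_i)G_{i+1}$. For $i\geq1$, the variable $\xi_i$ has a positive $C^1$ density $f$ on $(0,\infty)$. With $\el(x)=xf'(x)/f(x)$, the following hold.
\begin{enumerate}
\item[(a)] The functions $x^jf(x)$ and $x^jf'(x)$ are bounded for every $j\in\R$.
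\item[(b)] The positive part $\el^+$ is nonincreasing.
\item[(c)] $\el(x)\leq0$ for $x\geq\E[\xi_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde\xi=\xi_{i-1}+c_{i-1}$. Then $f(x)=\E[\tilde\xi^{-1}f_{G_i}(x/\tilde\xi)]$. A lognormal density satisfies (a), and $\tilde\xi$ has moments of all real orders. This proves positivity, smoothness and (a).

For $\zeta>0$, the derivative of $x^{-\zeta}f(x)$ has the sign of $\el(x)-\zeta$. So (b) is equivalent to the following property:
\begin{equation}\label{unimodal}
x\mapsto x^{-\zeta}f(x)\ \text{ is unimodal for every }\zeta>0.
\end{equation}
Indeed, under (b) the set $\{\el\geq\zeta\}$ is an initial interval. Conversely, if $x<x'$ and $\el^+(x)<\zeta<\el^+(x')$, then $x^{-\zeta}f$ decreases at $x$ and increases at $x'$.

We prove (b) by induction. For $i=1$, the function $\el$ is affine and decreasing in $\log x$. Suppose (b) holds for $\xi_i$. The density $\tilde f$ of $\xi_i+c_i$ is continuous and vanishes on $(0,c_i]$. Its elasticity at $x+c_i$ is $(1+c_i/x)\el(x)$. The positive part of this expression is a product of two nonnegative nonincreasing functions. Hence $\tilde f$ satisfies \eqref{unimodal}.

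Let $\hat f$ be the density of $\xi_{i+1}$, and let $\varphi$ be the normal density of $\log G_{i+1}$. Then
\[
e^{-\zeta y}\hat f(e^y)=\int_{\R}\Big[e^{-\zeta(y-z)}\tilde f(e^{y-z})\Big]\Big[e^{-(\zeta+1)z}\varphi(z)\Big]\dd z.
\]
This is the convolution of an integrable unimodal function with a multiple of a normal density. By Ibragimov's theorem, $\hat f$ satisfies \eqref{unimodal}.

For (c), note that $\xi_i$ is a positive combination of exponentials of linear forms in $(\log G_1,\dots,\log G_i)$. So $\chi(x)=\Phi^{-1}(\PP(\xi_i\leq x))$ is increasing and concave. Since $\chi(\xi_i)$ is standard normal, Jensen's inequality gives $\chi(\E[\xi_i])\geq0$. Both factors in $f=\phi(\chi)\chi'$ are therefore nonnegative and nonincreasing on $[\E[\xi_i],\infty)$.
\end{proof}

\begin{proposition}[Effective risk aversion and age]\label{age}
For every profile and every $U\in\U$, the function
\[
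t\mapsto\frac{(\Gamma(t)-2)^+}{m(t)}
\]
is nondecreasing on $(0,T)$.
\end{proposition}

\begin{proof}
By discretization, we may assume that $u>0$ and $C=\sum_{i=0}^Nc_i\delta_{t_i}$, where $0=t_0<\dots<t_N<T$ and all $c_i>0$. Then $\Gamma$ and $m$ change only at the dates $t_i$. Fix $i\geq1$ and write $c=c_i$.

Let $\xi=\xi_i$ be as in Lemma \ref{shape}, with $G_j=R(t_{j-1})/R(t_j)$. This is the balance just before the payment $c$, and it is independent of $(R(t_j))_{j\geq i}$. We have $A(t)=(\xi+y)R(t_i)$, with $y=0$ just before $t_i$ and $y=c$ at $t_i$. So at $t_i$ the function $m$ is multiplied by $1+c/\bar x$, where $\bar x=\E[\xi]$.

Define
\[
w(x)=\E\Big[R(t_i)\,U'\Big(xR(t_i)+\sum_{j\geq i}c_jR(t_j)\Big)\Big].
\]
This function is positive and $C^1$, and $w$ and $w'$ are bounded. Let $f$ be the density of $\xi$. Conditioning on $\xi$ and integrating by parts with the help of Lemma \ref{shape}(a), we get
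\begin{align*}
\E[U'(Z)A(t)]&=\int_0^\infty(x+y)fw\dd x,\\
-\E[U''(Z)A(t)^2]&=-\int_0^\infty(x+y)^2fw'\dd x=\int_0^\infty\big(2(x+y)f+(x+y)^2f'\big)w\dd x.
\end{align*}
Put $\nu(\mathrm{d}x)=xf(x)w(x)\dd x$ and $\varrho(x)=1+c/x$. The values of $\Gamma-2$ before and after the payment are then
\[
\zeta=\frac{\int\el\dd\nu}{\int\dd\nu}\qquad\text{and}\qquad\zeta'=\frac{\int\varrho^2\el\dd\nu}{\int\varrho\dd\nu}.
\]
It remains to show that $\zeta>0$ implies $\zeta'\geq\varrho(\bar x)\zeta$.

Let $\zeta>0$ and $x_*=\sup\{x:\el(x)\geq\zeta\}$. The set is nonempty because $\zeta$ is an average of $\el$. By Lemma \ref{shape}(b) and (c), we have $x_*\leq\bar x$, $\el\geq\zeta$ on $(0,x_*)$, and $\el<\zeta$ on $(x_*,\infty)$. Write $\varrho_*=\varrho(x_*)$. We claim that
\begin{equation}\label{pointwise}
\varrho(x)^2\el(x)-\varrho_*^2\big(\el(x)-\zeta\big)\ \geq\ \zeta\varrho(\bar x)\varrho(x),\qquad x>0.
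\end{equation}
There are two cases.
\begin{itemize}
\item If $x\leq\bar x$, write the left side as $(\varrho^2-\varrho_*^2)(\el-\zeta)+\zeta\varrho^2$. The two factors of the first term change sign together at $x_*$, so this term is nonnegative. Also $\varrho(x)\geq\varrho(\bar x)$.
\item If $x>\bar x$, write the left side as $(\varrho^2-\varrho_*^2)\el+\zeta\varrho_*^2$. Here $\el(x)\leq0$ and $\varrho(x)\leq\varrho(\bar x)\leq\varrho_*$. So the first term is nonnegative, and the second is at least $\zeta\varrho(\bar x)\varrho(x)$.
\end{itemize}
Integrate \eqref{pointwise} against $\nu$. Since $\int(\el-\zeta)\dd\nu=0$, we obtain $\zeta'\geq\varrho(\bar x)\zeta$.
\end{proof}

\begin{remark}
The utility enters only through the positivity of $w$. Reducing an implication between integrals to a pointwise inequality with a multiplier, as in \eqref{pointwise}, is the idea of the diffidence theorem of Gollier and Kimball; see \cite{G01}.
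\end{remark}

\subsection{Moving risk to earlier ages}

Proposition \ref{age} concerns one utility at a time. To obtain dominance, we need a single change that works for all utilities. We use the following existence theorem \cite[Chapter 2, Section 1]{AC84}. Suppose that $\mathcal S$ assigns to each point of $\R^2$ a nonempty convex subset of a fixed compact set, and that $\mathcal S$ has a closed graph. Then there is a Lipschitz curve $a:[0,\infty)\to\R^2$ with $a(0)=0$ and $a'\in\mathcal S(a)$ a.e.

\begin{lemma}\label{exchange}
Let $p$ be a glide path. Let $E_1,E_2\subset(0,T)$ be Borel sets of positive Lebesgue measure, with $s<t$ for all $s\in E_1$ and $t\in E_2$. Let $\gamma:E_1\cup E_2\to[2,\infty)$ satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] $\gamma$ is constant;
\item[(b)] $\gamma=2+h_im_p$ on $E_i$, for constants $h_1>h_2>0$.
\end{enumerate}
Suppose that $\Delta(t):=v_{\gamma(t)}-v(p(t))$ is positive on $E_1$ and negative on $E_2$. Then there are $a_1,a_2\in[0,1]$ and a glide path $q$ that strictly dominates $p$, with $v\circ q=v\circ p+a_i\Delta$ on $E_i$ and $q=p$ elsewhere.
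\end{lemma}

\begin{proof}
For $a\in[0,1]^2$, let $(\beta^a,u^a)$ be the profile of $p$ outside $E_1\cup E_2$, and let
\[
\beta^a=b\circ p+\tfrac12a_i\gamma\Delta,\qquad u^a=v\circ p+a_i\Delta\qquad\text{on }E_i.
\]
Put $J_U(a)=\E[U(Z^a)]$ for $U\in\U$. By Lemmas \ref{derivative} and \ref{basic}(ii), $J_U$ is $C^1$, with
\[
\partial_iJ_U(a)=\frac12\int_{E_i}D^a(t)\Delta(t)\big(\gamma(t)-\Gamma^a(t)\big)\dd t.
\]

\emph{Step 1.} We find $\ep\in(0,1]$ such that, for all $a\in[0,\ep]^2$ and $U\in\U$, the two partial derivatives are not both negative. Suppose that both are negative. Then there are $s\in E_1$ and $t\in E_2$ with $\Gamma^a(s)>\gamma(s)\geq2$ and $\Gamma^a(t)<\gamma(t)$. Proposition \ref{age} gives
\begin{equation}\label{contra}
\gamma(t)-2>\frac{m^a(t)}{m^a(s)}\big(\gamma(s)-2\big).
\end{equation}
In case (a) this is impossible, because $m^a$ is nondecreasing. In case (b), let $M=\frac12\int_{E_1\cup E_2}\gamma|\Delta|\dd t$. Then $e^{-M\ep}\leq m^a/m_p\leq e^{M\ep}$, so \eqref{contra} implies $h_2>e^{-2M\ep}h_1$. We choose $\ep$ so small that this is false.

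\emph{Step 2.} For $a\in[0,\ep]^2$, let
\[
\mathcal S(a)=\big\{y\in[0,1]^2:\ y_1+y_2=1,\ \ y\cdot\nabla J_U(a)\geq0\text{ for all }U\in\U\big\}.
\]
The set $\{\nabla J_U(a):U\in\U\}$ is convex. By Step 1 it does not meet the open negative quadrant. Separating these two convex sets shows that $\mathcal S(a)$ is nonempty. The values of $\mathcal S$ are convex, and its graph is closed because each $\nabla J_U$ is continuous.

Extend $\mathcal S$ to $\R^2$ by projecting onto the square, and let $a(\cdot)$ solve $a'\in\mathcal S(a)$ with $a(0)=0$. The coordinates of $a(\tau)$ are nonnegative and sum to $\tau$. So the curve stays in the square for $\tau\leq\ep$. There, every $J_U(a(\tau))$ is nondecreasing by the chain rule. From now on let $a=a(\ep)\neq0$. Then $Z^a$ dominates $Z_p$ in the first order.

\emph{Step 3.} For $t\in E_i$, the number $u^a(t)$ lies between $v(p(t))$ and $v_{\gamma(t)}$. Let $\vartheta(t)$ be the smallest number in $[0,1]$ for which
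\[
q(t)=(1-\vartheta(t))p(t)+\vartheta(t)\pi_{\gamma(t)}
\]
satisfies $v(q(t))=u^a(t)$. It is Borel, being a root of a quadratic with Borel coefficients, and it is positive if $a_i>0$. Put $q=p$ elsewhere.

The concave function $b-\frac12\gamma(t)v$ has the unique maximizer $\pi_{\gamma(t)}\neq p(t)$. Its value at $q(t)$ is therefore at least its value at $p(t)$, and is larger if $\vartheta(t)>0$. This says that $b\circ q\geq\beta^a$, with strict inequality on a set of positive measure. By Lemma \ref{basic}(i), $Z_q\geq Z^a$ and $\E[Z_q]>\E[Z^a]$. Hence $q$ strictly dominates $p$.
\end{proof}

\subsection{The shape of efficient glide paths}

\begin{theorem}[Shape of efficient glide paths]\label{main}
Let $p$ be an efficient glide path. Then there is a nondecreasing function $g:(0,T)\to[0,\infty]$ such that, with
\begin{equation}\label{law}
\gamma(t)=2+g(t)\,m_p(t),
\end{equation}
for almost every $t$ one of the following holds:
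\begin{itemize}
\item $p(t)=\pi_{\gamma(t)}$;
\item $g(t)=0$ and $v(p(t))>v_2$.
\end{itemize}
In particular, $\min\{v(p(t)),v_2\}$ agrees a.e.\ with the nonincreasing function $v_{\gamma(t)}$.
\end{theorem}

\begin{proof}
For $\pi\in\K$, define
\[
\gamma_-(\pi)=\sup\{\gamma\in[2,\infty):v(\pi)<v_\gamma\},\qquad
\gamma_+(\pi)=\sup\{\gamma\in[2,\infty):v(\pi)\leq v_\gamma\},
\]
with $\sup\emptyset=2$. Both are monotone functions of $v(\pi)$, hence Borel. By Lemma \ref{merton}, for $\gamma\in[2,\infty]$,
\begin{align}
\gamma<\gamma_-(\pi)&\ \Rightarrow\ v(\pi)<v_\gamma,&\gamma>\gamma_+(\pi)&\ \Rightarrow\ v(\pi)>v_\gamma,\label{outside}\\
\gamma\geq\gamma_-(\pi)&\ \Rightarrow\ v(\pi)\geq v_\gamma,&2<\gamma\leq\gamma_+(\pi)&\ \Rightarrow\ v(\pi)\leq v_\gamma.\label{inside}
\end{align}
Put
\[
g_\pm(t)=\frac{\gamma_\pm(p(t))-2}{m_p(t)},\qquad g(t)=\operatorname*{ess\,sup}_{0<s<t}g_-(s).
\]
The function $g$ is nondecreasing.

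We claim that $g_+\geq g(t_0)$ a.e.\ on $(t_0,T)$, for each $t_0\in(0,T)$. If not, there are constants $h_1>h_2>0$ such that
\[
E_1=\{s\in(0,t_0):g_-(s)>h_1\},\qquad E_2=\{t\in(t_0,T):g_+(t)<h_2\}
\]
both have positive measure. By \eqref{outside}, Lemma \ref{exchange} applies in case (b). This contradicts efficiency.

Consequently, for almost every $t$, we have $g(t_0)\leq g_+(t)$ for all rational $t_0\in(0,t)$. By the definition of $g$, we also have $g_-(t)\leq g(t_0)$ for all rational $t_0\in(t,T)$. Since $g$ has at most countably many discontinuities, $g_-\leq g\leq g_+$ a.e. So the function \eqref{law} satisfies $\gamma_-(p(t))\leq\gamma(t)\leq\gamma_+(p(t))$ a.e.

By \eqref{inside}, $v(p(t))\geq v_{\gamma(t)}$ a.e., with equality where $g(t)>0$. Where the inequality is strict, the second alternative holds. Where there is equality, replace $p(t)$ by $\pi_{\gamma(t)}$. By Lemmas \ref{merton} and \ref{basic}(i), the new path strictly dominates $p$ unless it equals $p$ a.e. This gives the first alternative.
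\end{proof}

\begin{remark}
Suppose that there is no initial wealth, so that $C(\{0\})=0$ and $m_p(0+)=0$. Then either $g\equiv\infty$ or $\gamma(0+)=2$. Thus an efficient glide path either holds the minimum-variance portfolio throughout, or starts with at least the half-Kelly risk, however risk averse the member is.
\end{remark}

Call a glide path \emph{moderate} if $v(p(t))\leq v_2$ for all $t$. The next result does not need Assumption \ref{ass}.

\begin{theorem}[Falling, constant and rising glide paths]\label{ranking}
\leavevmode
\begin{enumerate}
\item[(i)] Every moderate glide path is dominated by a path $q(t)=\pi_{\gamma(t)}$ such that $\gamma\geq2$ and $(\gamma-2)/m_q$ is nondecreasing. In particular, $v\circ q$ is nonincreasing.
\item[(ii)] If $p$ is moderate and $v\circ p$ is nondecreasing and not a.e.\ constant, then $p$ is strictly dominated by a constant path $\pi_\gamma$ with $\gamma\geq2$.
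\item[(iii)] Suppose that $C((0,T))>0$. Let $\gamma_0\in(2,\infty)$ be such that $\pi_\gamma\neq\pi_{\gamma_0}$ for all $\gamma\neq\gamma_0$. Then the constant path $\pi_{\gamma_0}$ is strictly dominated by a path as in (i).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The menu $\K_2=\{\pi\in\K:v(\pi)\leq v_2\}$ is compact and convex. By Lemma \ref{merton}, it has the same Merton portfolios as $\K$ for $\gamma\geq2$, and it satisfies Assumption \ref{ass} with $\bar\pi=\pi_2$. Apply Proposition \ref{exist} and Theorem \ref{main} to $\K_2$. The second alternative of Theorem \ref{main} cannot occur.

(ii) For $y\in[v_\infty,v_2]$, let $\Pi(y)$ be the Merton portfolio with risk $y$. By Lemma \ref{merton} and the compactness of $[2,\infty]$, the map $\Pi$ is well defined and continuous. Every moderate path $q$ is dominated by $\Pi\circ v\circ q$.

Let $\mathcal M$ be the set of nondecreasing functions $u:[0,T]\to[v_\infty,v_2]$ such that $\Pi\circ u$ dominates $p$. It contains $v\circ p$. By Helly's selection theorem and Lemma \ref{basic}(ii), $\E[Z_{\Pi\circ u}]$ attains its maximum on $\mathcal M$.

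Suppose that $u\in\mathcal M$ is not a.e.\ constant. Choose $\gamma\in(2,\infty)$ with $v_\gamma$ strictly between the essential infimum and supremum of $u$. Apply Lemma \ref{exchange}(a) to $\Pi\circ u$, with $E_1=\{u<v_\gamma\}$ and $E_2=\{u>v_\gamma\}$. We obtain a strictly dominating path whose risk is
\[
u+a_1(v_\gamma-u)^+-a_2(u-v_\gamma)^+.
\]
This function is nondecreasing and belongs to $\mathcal M$. So $u$ is not a maximizer. Hence every maximizer is a.e.\ constant, and $v\circ p$ is not a maximizer. This proves (ii).

(iii) Let $p\equiv\pi_{\gamma_0}$. Suppose that the path constructed in (i) does not dominate $p$ strictly. Then the two outcomes have the same law, so $p$ is efficient for the menu $\K_2$. By Theorem \ref{main} and the assumption on $\gamma_0$, the function $(\gamma_0-2)/m_p$ agrees a.e.\ with a nondecreasing function. Then $m_p$ is constant on $(0,T)$, which contradicts $C((0,T))>0$.
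\end{proof}

\subsection{Optimal solution for \eqref{problem}}

\begin{theorem}[Optimal glide paths under TVaR and PI constraints]\label{optimal}
Every optimal solution of \eqref{problem} has the form given in Theorem \ref{main}. If Assumption \ref{ass} holds and \eqref{problem} is feasible, then an optimal solution exists.
\end{theorem}

\begin{proof}
Let $q$ strictly dominate a feasible path $p$. The quantile function of $Z_q$ is at least that of $Z_p$, and is larger on a set of positive measure. So $q$ is feasible and has a higher expected utility. Hence optimal solutions are efficient.

For existence, apply Lemma \ref{compact} to a maximizing sequence. The limit $Z$ satisfies both constraints, since $\tvar$ is continuous on $L^1$. By the growth condition on $U$, the number $\E[U(Z)]$ is the optimal value. The path $q$ with $Z_q\geq Z$ is then feasible and optimal.
\end{proof}

\begin{remark}
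The first claim holds for every objective that is strictly increasing in first-order dominance, under any constraints that this order preserves. Examples include rank-dependent utility with strictly increasing utility and weighting functions, whenever it is finite, and lower bounds on quantiles.
\end{remark}

\section{Sharpness analysis}\label{sec:sharp}

In this section $n=d=1$, $\mu,\sigma>0$, $\sigma_Y=0$ and $\K=[0,\bar\pi]$ with $\bar\pi>0$. Assumption \ref{ass} holds. Put $\lambda=\mu/\sigma^2$ and $\theta=\mu/\sigma$. Then $\pi_\gamma=\min\{\bar\pi,\lambda/\gamma\}$, and Theorem \ref{main} gives \eqref{intro}, with the convention $\lambda/0=\infty$. Theorem \ref{ranking}(iii) applies to every constant weight in $(0,\min\{\bar\pi,\lambda/2\})$.

A \emph{two-payment plan} consists of a horizon $T$, a level $\alpha$, and a schedule with one payment at $0$ and one at some $t_1\in(0,T)$. We write $(p_1,p_2)$ for the glide path equal to $p_1$ before $t_1$ and to $p_2$ afterwards.

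\begin{theorem}[Sharpness of the threshold and the rate]\label{sharp}
In every two-payment plan, each glide path that maximizes $\tvar(Z_p)$ has the form $(p_1,p_2)$, and at least one maximizer is efficient.
\begin{enumerate}
\item[(i)] Let $\lambda/2<\pi^*<\min\{\lambda,\bar\pi\}$ and $\ep>0$. There is a two-payment plan in which every maximizer satisfies
\[
\pi^*-\ep<p_1<p_2<\pi^*+\ep.
\]
\item[(ii)] Let $\eta>1$. There is a two-payment plan in which every maximizer satisfies $p_1,p_2\in(0,\min\{\bar\pi,\lambda/2\})$ and
\[
\frac{\lambda}{p_2}-2<\Big(\frac{m_p(t_1)}{m_p(0)}\Big)^{\eta}\Big(\frac{\lambda}{p_1}-2\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\mu_Y=r_0$, since the factor $e^{(r_0-\mu_Y)(T-s)}$ can be absorbed into $C(\mathrm{d}s)$. By scaling, let $C=\delta_0+c\delta_{\tau T}$ with $\tau\in(0,1)$. Then $Z_p=(G_1+c)G_2$, where $G_1$ and $G_2$ are the independent lognormal returns of the two periods.

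A maximizer exists by Lemma \ref{compact}, and an efficient one exists by Proposition \ref{exist}. Replace $p$ on either period by its root mean square over that period. The variance of the log return is unchanged. By the Cauchy--Schwarz inequality, its mean increases strictly unless $p$ is a.e.\ constant there. So every maximizer has the form $(p_1,p_2)$.

\emph{Step 1: the limit $c\downarrow0$.} The function $H=\phi/\Phi$ is a decreasing bijection from $\R$ onto $(0,\infty)$, and $H(x)/|x|\to1$ as $x\to-\infty$. Given $\pi^*\in(0,\bar\pi)$ and $T$, put
\[
\varsigma=\sigma\pi^*\sqrt T,\qquad z=\varsigma+H^{-1}(\theta\sqrt T),\qquad\alpha=\Phi(z).
\]
For $c=0$, the root mean square argument on $[0,T]$ shows that a maximizer is a constant $\pi$. Its TVaR is $\alpha^{-1}e^{\mu\pi T}\Phi(z-\sigma\pi\sqrt T)$. The logarithmic derivative in $\pi$ is $\mu T-\sigma\sqrt T\,H(z-\sigma\pi\sqrt T)$, which is strictly decreasing and vanishes at $\pi^*$. So $\pi^*$ is the unique maximizer.

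By continuity and compactness, any choice of maximizers $(p_1,p_2)$ converges to $(\pi^*,\pi^*)$ as $c\downarrow0$. In particular, the maximizers are interior for small $c$. The $\alpha$-quantile $k$ of their outcome converges to
\[
k_0=\exp\big(\mu\pi^*T-\tfrac12\varsigma^2+\varsigma z\big).
\]

\emph{Step 2: first-order conditions.} By Rockafellar and Uryasev \cite{RU02},
\[
\tvar(Z)=\max_{x\in\R}\big\{x-\alpha^{-1}\E[(x-Z)^+]\big\},
\]
and the $\alpha$-quantile attains the maximum. Hence a maximizer also minimizes $\E[(k-Z_p)^+]$, with $k$ fixed at its own quantile. Let $V(x)=-\E[(k-xG_2)^+]$. Then
\[
V'(x)=\E[G_2\mathbf 1_{\{xG_2<k\}}],\qquad V''(x)=-k^2x^{-3}f_{G_2}(k/x).
\]
Both are bounded and jointly continuous in $(x,k,p_2)$ for $x>0$ and $(k,p_2)$ near $(k_0,\pi^*)$. Put
\[
P_j=\E[G_1^jV'(G_1+c)],\qquad Q_j=-\E[G_1^jV''(G_1+c)].
\]
Differentiating the lognormal laws gives
\begin{align*}
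\partial_{p_1}\E[V(G_1+c)]&=\tau T\big(\mu P_1-\sigma^2p_1Q_2\big),\\
\partial_{p_2}V(x)&=(1-\tau)T\big(\mu xV'(x)+\sigma^2p_2x^2V''(x)\big).
\end{align*}
With $\gamma_i=\lambda/p_i$, the first-order conditions are therefore
\[
\gamma_1=\frac{Q_2}{P_1},\qquad\gamma_2=\frac{Q_2+2cQ_1+c^2Q_0}{P_1+cP_0}.
\]
Let $\gamma^*=\lambda/\pi^*$. As $c\downarrow0$, the ratio $(\gamma_2-\gamma_1)/c$ converges to $\gamma^*(2Q_1/Q_2-P_0/P_1)$, evaluated at $c=0$.

\emph{Step 3: evaluation of the limit.} At $c=0$ we have $Z=G_1G_2$, and
\[
P_j=\E[G_1^{j-1}Z\mathbf 1_{\{Z<k_0\}}],\qquad Q_j=k_0^2f_Z(k_0)\,\E[G_1^{j-2}\mid Z=k_0].
\]
Given $Z=x$, the variable $\log G_1$ is normal with mean $\tau\log x$ and variance $\tau(1-\tau)\varsigma^2$. Thus
\[
\psi(x):=\E[G_1^{-1}\mid Z=x]=x^{-\tau}e^{\tau(1-\tau)\varsigma^2/2}.
\]
A Gaussian integral gives $\E[(Z/k_0)^y\mathbf 1_{\{Z<k_0\}}]=\phi(z)/H(z-y\varsigma)$. Hence
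\[
\frac{Q_1}{Q_2}=\psi(k_0),\qquad\frac{P_0}{P_1}=\psi(k_0)\frac{H(z-\varsigma)}{H(z-\varsigma+\tau\varsigma)}.
\]
Since $H(z-\varsigma)=\theta\sqrt T$, every choice of maximizers satisfies
\begin{equation}\label{limit}
\lim_{c\downarrow0}\frac{\gamma_2-\gamma_1}{c}=\gamma^*\psi(k_0)\Big(2-\frac{\theta\sqrt T}{H(z-\varsigma+\tau\varsigma)}\Big).
\end{equation}

\emph{Proof of (i).} Choose $\tau<1$ with $\tau\pi^*>\lambda/2$. As $T\to\infty$,
\[
\frac{z-\varsigma+\tau\varsigma}{\sqrt T}\to-\theta\Big(1-\frac{\tau\pi^*}{\lambda}\Big)<0.
\]
So the last fraction in \eqref{limit} tends to $(1-\tau\pi^*/\lambda)^{-1}>2$. Fix $T$ so large that \eqref{limit} is negative. For small $c$, every maximizer has $\gamma_2<\gamma_1$, that is, $p_1<p_2$. Both weights are within $\ep$ of $\pi^*$ by Step 1.

\emph{Proof of (ii).} Take $\tau=1/2$, and choose $\pi^*<\min\{\bar\pi,\lambda/2\}$ so small that $\gamma^*<\eta(\gamma^*-2)$. Since $H$ is decreasing, the limit \eqref{limit} is less than $\gamma^*\psi(k_0)$. On the other hand, $m_p(t_1)/m_p(0)=1+ce^{-\mu p_1T/2}$, so
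\begin{equation}\label{limit2}
\lim_{c\downarrow0}\frac{\gamma_1-2}{c}\Big[\Big(\frac{m_p(t_1)}{m_p(0)}\Big)^{\eta}-1\Big]=\eta(\gamma^*-2)e^{-\mu\pi^*T/2}.
\end{equation}
Let $T\downarrow0$. Since $H\leq2\phi$ on $[0,\infty)$, we have $z=O(\sqrt{\log(1/T)})$. Hence $\varsigma z\to0$ and $\psi(k_0)\to1$. For small $T$, the limit \eqref{limit} is therefore smaller than \eqref{limit2}. The claim follows for small $c$.
\end{proof}

Take the plan in part (i), let $\ell=0$, and let $\kappa$ be the maximal TVaR. Then \eqref{problem} is feasible, but no nonincreasing glide path satisfies its constraints. Second-order dominance preserves the order of TVaR. So Theorem \ref{ranking}(i) fails above half-Kelly even if first-order dominance is weakened to second-order dominance.

\begin{corollary}\label{longonly}
In the market of this section, let $\K=[0,1]$. All efficient glide paths are nonincreasing, for all horizons and contribution schedules, if and only if $\mu\geq2\sigma^2$.
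\end{corollary}

\begin{proof}
If $\lambda\geq2$, then $\pi_2=1$ and the second alternative of Theorem \ref{main} cannot occur. If $\lambda<2$, apply Theorem \ref{sharp}(i).
\end{proof}

For example, the condition holds with an equity premium of $6\%$ and a volatility of $17\%$. With a premium of $4\%$ and a volatility of $18\%$, half-Kelly is about $62\%$, and an efficient path that has gone below this weight never rises again.

\section{Conclusion}\label{sec:end}

We have studied age-based strategies for a DC pension plan in a Black--Scholes market, with contributions and terminal wealth measured against a common index. Once an efficient glide path is less risky than the half-Kelly portfolio, its direction and a minimum growth rate of its implied risk aversion are the same for all members. This includes members who face TVaR and PI constraints. Above half-Kelly the direction depends on preferences, and a TVaR constraint alone can force the equity weight to rise.

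Several questions remain. Theorem \ref{main} gives a necessary condition for efficiency, and we do not claim that it is sufficient. Our proof of Lemma \ref{shape} does not allow withdrawals, so the decumulation phase studied by Rook \cite{R15} needs a different argument. It would also be useful to treat returns with jumps or mean reversion, and plans in which contributions and benefits follow different random indices.

\end{document}
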